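\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Partial DFT Compressed Sensing Below the Recovery Threshold:\\ How Much Can Row Selection Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state evolution of turbo compressed sensing agrees with the replica prediction for a Bernoulli--Gaussian signal measured by random rows of the discrete Fourier transform (DFT). This letter studies how much better other rows can be when the measurement ratio $\delta$ lies below the sparsity ratio $\lambda$. Let $\epsilon=\lambda-\delta$. With random rows, the large-system mean-square error of every estimator stays above a positive constant as $\epsilon\to0$. We give explicit rows for which it is $O(\epsilon\log(1/\epsilon))$, for suitable composite lengths and vanishing noise. For noiseless measurements, we find sharp asymptotics for the largest fraction of nonzero entries that can be recovered with certainty, over all lengths and all row sets. For fixed $\lambda$, this fraction is $1-(C(\lambda)+o(1))\epsilon\log(1/\epsilon)$ as $\epsilon\to0$, with an explicit $C(\lambda)$, and $(1-\lambda)^{(2+o(1))/\delta}$ as $\delta\to0$. Unrestricted matrices reach $\delta/\lambda$. The main tool is an isoperimetric inequality on the biased cube.
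\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, partial DFT matrix, replica method, partial recovery, area theorem, isoperimetric inequality.
\end{IEEEkeywords}

\section{Introduction}
Ma, Yuan and Ping \cite{MYP} introduced a turbo algorithm for recovering a sparse signal from randomly selected rows of the discrete Fourier transform (DFT). Its state evolution agrees with the replica prediction of \cite{Tulino}, which suggests that little is left to gain at the receiver. Later work showed that this prediction is better than the one for Gaussian matrices \cite{MYP2}, and that such algorithms behave identically on a large class of incoherent real matrices \cite{Dudeja}. These results do not say whether random rows are the best rows. The information-theoretic threshold is reached when the measurement ratio $\delta$ equals the sparsity ratio $\lambda$ \cite{WuVerdu}. Spatial coupling approaches it from above, with band matrices \cite{DJM} or with windowed Fourier measurements \cite{JM}. Below the threshold, the known remedy is to ignore some coordinates and spend all measurements on the others \cite{Reeves,WuVerdu}. A partial DFT matrix cannot do this, since it treats all coordinates alike. The existing converses for arbitrary DFT rows \cite{Hassanieh,Davenport} concern the order of the sample size or the noise amplification, and do not describe this regime.

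In this letter, we show that a suitable choice of rows beats the prediction of \cite{MYP} by an unbounded factor just below the threshold, for the same signal model and small noise. Our main contribution is a converse for all row sets. For noiseless recovery with certainty, it matches our construction in the leading constant as $\delta\uparrow\lambda$ and in the exponent as $\delta\downarrow0$. To our knowledge, neither the order nor the constant was known in either limit.

The construction combines aliasing, as in sparse Fourier algorithms \cite{Ghazi,Pawar}, with generalized concatenation \cite{Blokh}. The converse starts from the area theorem \cite{Ashikhmin} and coordinate symmetry, a combination used for erasure codes in \cite{Kudekar}. There the erased positions are known. Here the support is unknown, and the constants depend on this difference. We capture it by an inequality of Margulis--Talagrand type \cite{Talagrand}, proved by induction on the dimension in the manner of \cite{Bobkov}.

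\section{Problem Description}
Let $\bm F$ be the unitary DFT matrix indexed by $\mathbb Z_N$, $N\ge2$, and let $\bm A$ consist of its rows in a set $\Omega$. As in \cite{MYP}, we observe
\begin{equation}
\bm y=\bm A\bm x+\bm n,\qquad \bm n\sim\mathcal{CN}(\bm 0,\sigma^2\bm I).
\end{equation}
The entries of $\bm x$ are independent. Each is $\mathcal{CN}(0,\lambda^{-1})$ with probability $\lambda\in(0,1)$ and zero otherwise. We write $T$ for the support of $\bm x$, $\bm a_j$ for column $j$ of $\bm A$, and $\bm A_R$ for the columns in a set $R$. Throughout,
\[
0<\delta<\lambda,\qquad \epsilon=\lambda-\delta,
\]
and logarithms are natural.

We use two criteria. The first is the mean-square error (MSE) of the best rows at high signal-to-noise ratio (SNR):
\begin{equation}
D(\delta)=\lim_{\sigma\downarrow0}\ \liminf_{N\to\infty}\ \min_{|\Omega|\le\delta N}\ \frac1N\E\big\|\bm x-\E[\bm x|\bm y]\big\|^2 .
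\end{equation}
The second is defined for $\sigma=0$. An \emph{erasure decoder} returns, for each entry, either an erasure or a value that is almost surely correct. Let $\Gamma(\Omega)$ be the largest expected number of nonzero entries returned by such a decoder, divided by $\lambda N$. Let $\Gamma^\star(\delta)$ be the supremum of $\Gamma(\Omega)$ over all $N$ and all $|\Omega|\le\delta N$.

Denote the binary relative entropy by $d(\rho\|p)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}$, and define
\begin{equation}\label{eq:C}
C(p)=\min_{p<\rho<1}C(p,\rho),\qquad C(p,\rho)=\frac{\rho(\rho-p)}{p^2(1-\rho)\,d(\rho\|p)} .
\end{equation}
The function $C(p,\rho)$ diverges at both ends of the interval, locally uniformly in $p$. Hence $C(p)$ is positive and continuous.

\begin{theorem}\label{thm}
Fix $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] As $\epsilon\downarrow0$,
\[
1-\Gamma^\star(\lambda-\epsilon)=\big(C(\lambda)+o(1)\big)\,\epsilon\log(1/\epsilon).
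\]
\item[(b)] For all $0<\delta<p_0<\lambda$,
\begin{equation}\label{eq:deep}
(1-\lambda)^{2/\delta}\le\Gamma^\star(\delta)\le\exp\Big\{-2\,d(p_0\|\lambda)\Big(\frac1\delta-\frac1{p_0}\Big)\Big\}.
\end{equation}
In particular, $\Gamma^\star(\delta)=(1-\lambda)^{(2+o(1))/\delta}$ as $\delta\downarrow0$.
\item[(c)] For all $0<\delta<\lambda$, we have $\epsilon/\lambda\le D(\delta)\le1-\Gamma^\star(\delta)$.
\end{enumerate}
\end{theorem}

We first identify the recoverable entries. We then explain why random rows fail, and give the construction. The converses follow in Section~\ref{sec:converse}.

\subsection{Recoverable Entries}
For $R\subset\mathbb Z_N$, let $\cl(R)=\{j:\bm a_j\in\mathrm{span}\,\bm A_R\}$. Define the increasing family
\begin{equation}
\U_i=\big\{R\subset\mathbb Z_N\setminus\{i\}:\ i\in\cl(R\cup\{j\})\text{ for some }j\ne i\big\}.
\end{equation}

\begin{lemma}\label{lem}
Almost surely, the best erasure decoder returns a nonzero entry $x_i$ if and only if $T\setminus\{i\}\notin\U_i$.
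\end{lemma}
\begin{IEEEproof}
Given $T$, the vector $\bm y$ is a nondegenerate Gaussian on $\mathrm{span}\,\bm A_T$. Almost surely, this span is therefore the smallest of the finitely many spaces $\mathrm{span}\,\bm A_R$ that contain $\bm y$. So $\bm y$ determines $\Phi=\cl(T)$. Consider the decoder that returns $x_i$ whenever all solutions of $\bm{Av}=\bm y$ supported on $\Phi$ agree at $i$.

Let $i\in T$ and $R=T\setminus\{i\}$. Suppose $R\notin\U_i$, so that $i\notin\cl(R)$. If some $j\in\Phi\setminus\{i\}$ were outside $\cl(R)$, exchanging $i$ and $j$ would give $i\in\cl(R\cup\{j\})$, which is excluded. Thus $\Phi\setminus\{i\}\subset\cl(R)$, and $x_i$ is returned.

Now suppose $R\in\U_i$. Then some set $T'\not\ni i$ has the same span as $T$: take $T'=R$ if $i\in\cl(R)$, and $T'=R\cup\{j\}$ with $j$ from the definition of $\U_i$ otherwise. The laws of $\bm y$ under the supports $T$ and $T'$ have the same null sets. Under $T'$, every erasure decoder returns zero or an erasure at $i$. It does the same under $T$, where zero is wrong.
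\end{IEEEproof}

The lemma holds for any matrix. The returned nonzero entries have linearly independent columns, so their fraction is at most $\delta/\lambda$. Unrestricted matrices approach this value: apply $\lfloor\delta N\rfloor$ Vandermonde rows to slightly fewer than $\delta N/\lambda$ coordinates.

For DFT rows, a cyclic shift of the columns multiplies $\bm A$ on the left by a unitary diagonal matrix. It is therefore enough to study $i=0$. Let $\Pp_p$ denote the law of a set that contains each element independently with probability $p$. Put
\[
\mathcal G=\{R\subset\mathbb Z_N\setminus\{0\}:0\in\cl(R)\},\qquad g(p)=\Pp_p(\mathcal G),\qquad u(p)=\Pp_p(\U_0).
\]
For an increasing family $\U$, define its \emph{interior} by
\[
\U^\circ=\{R\in\U:\ R\setminus\{j\}\in\U\text{ for all }j\in R\}.
\]
Lemma~\ref{lem} and the definitions give
\begin{equation}\label{eq:facts}
\Gamma(\Omega)=1-u(\lambda),\qquad \mathcal G\subset\U_0^\circ .
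\end{equation}
The derivative of $\E_p\,\mathrm{rank}\,\bm A_R$ with respect to $p$ is $\sum_i\Pp_p(i\notin\cl(R\setminus\{i\}))=N(1-g(p))$. This yields the area identity
\begin{equation}\label{eq:area}
\int_0^p\big(1-g(p')\big)\,dp'=\frac1N\,\E_p\,\mathrm{rank}\,\bm A_R\le\frac{|\Omega|}N .
\end{equation}

\subsection{Standard Random Selection}\label{sec:random}
Let $mmse(\eta)$ be the minimum MSE for one entry observed in Gaussian noise of variance $1/\eta$. The fixed point equation of the state evolution in \cite{MYP} factors as
\begin{equation}\label{eq:SE}
\big(1-\eta\,mmse(\eta)\big)\big(1-\sigma^2\eta\big)=1-\delta .
\end{equation}
The next proposition bounds both this prediction and the true error. The bound on the true error uses neither the replica method nor the Gaussian assumptions of \cite{MYP}.

\begin{proposition}\label{prop:random}
There is $c(\lambda)>0$ such that the following hold for all $\delta<\lambda$ and $\sigma>0$.
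\begin{enumerate}
\item[(a)] Every solution $\eta>0$ of \eqref{eq:SE} has $mmse(\eta)\ge c(\lambda)$.
\item[(b)] For $\lfloor\delta N\rfloor$ uniformly random rows, $\liminf_N N^{-1}\E\|\bm x-\E[\bm x|\bm y,\Omega]\|^2\ge c(\lambda)$. Moreover, $\E\,\Gamma(\Omega)\to0$.
\end{enumerate}
\end{proposition}

We record some scalar formulas. Let $\zeta=x_0+\mathcal{CN}(0,1/\eta)$, and put $q=\eta/\lambda$, $a=1/(1+q)$ and $t=\eta|\zeta|^2$. The density of $t$ is $e^{-t}$ if $x_0=0$, and $ae^{-at}$ otherwise. Given $\zeta$ and $x_0\ne0$, the entry has mean $(1-a)\zeta$ and variance $a/\lambda$. The posterior probability of $x_0\ne0$ satisfies
\begin{equation}\label{eq:pi}
\pi(t)\le\frac{\lambda a}{1-\lambda}\,e^t .
\end{equation}
If $\Omega$ and $T\setminus\{0\}$ are known, then $\bm y$ is equivalent, for inference on $x_0$, to such a $\zeta$ with
\begin{equation}\label{eq:q}
q=\bm a_0^\HH\big(s\bm I+\bm A_{T\setminus\{0\}}\bm A_{T\setminus\{0\}}^\HH\big)^{-1}\bm a_0,\qquad s=\lambda\sigma^2 .
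\end{equation}

We also use a result of Farrell \cite[Prop.~2.6]{Farrell}. Let $\bm\Sigma_s=s\bm I+\bm A_T\bm A_T^\HH$. If $\Omega$ and $T$ are independent with the same law $\Pp_p$, then $N^{-1}\E\,\tr(s\bm\Sigma_s^{-1})$ converges, for each $s>0$, to the positive root of $\tau^2=s(p-\tau)(1-p+\tau)$. In particular,
\begin{equation}\label{eq:farrell}
\lim_{N\to\infty}\frac1N\,\E\,\tr\,\bm\Sigma_s^{-1}\le\frac1{2\sqrt s}.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:random}]
(a) Put $f_1=\lambda ae^{-at}$ and $f_0=(1-\lambda)e^{-t}$. The scalar formulas give
\[
\eta\,mmse(\eta)=\lambda(1-a)+(1-a)^2\int_0^\infty\frac{t f_0f_1}{f_0+f_1}\,dt .
\]
By Fatou's lemma, the integral divided by $a$ diverges as $a\to0$. Hence $\eta\,mmse(\eta)>\lambda$ for all $\eta$ above some $\eta_0(\lambda)$. The first factor in \eqref{eq:SE} is positive and the second is at most one, so a solution has $\eta\,mmse(\eta)\le\delta<\lambda$. Thus $mmse(\eta)\ge mmse(\eta_0)$.

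(b) With probability tending to one, we can enlarge $\Omega$ to a set with law $\Pp_\lambda$. Extra rows only reduce the error, so we assume that $\Omega$ has this law. Let $H(s)$ be the entropy of $T$ given $(\bm y,\Omega)$, divided by $N$.

We first bound $H$ at one noise level. Let $\psi(q)$ be the entropy of the indicator of $x_0\ne0$ given $\zeta$. It is nonincreasing in $q$. For large $q$, put $\Lambda=\log\frac{1-\lambda}{\lambda a}$. By \eqref{eq:pi},
\[
\psi(q)\ge\lambda\int_0^\Lambda ae^{-at}(\Lambda-t)\,dt\ge\tfrac12\lambda ae^{-a\Lambda}\Lambda^2 ,
\]
so $q\psi(q)\to\infty$. Conditioning on the rest of the support gives $H(s)\ge\E\psi(q)$, with $q$ as in \eqref{eq:q}. Since $\bm{AA}^\HH=\bm I$,
\[
(1-\lambda)N\,\E q=\E\sum_{i\notin T}\bm a_i^\HH\bm\Sigma_s^{-1}\bm a_i\le\E\,\tr\,\bm\Sigma_s^{-1}.
\]
By \eqref{eq:farrell} and Markov's inequality, $q\le2/((1-\lambda)\sqrt s)$ with probability at least $1/2$ for large $N$. We can therefore fix a small $s_1=s_1(\lambda)$ with $\liminf_NH(s_1)\ge2\sqrt{s_1}$.

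Next let $s_0<s_1$. The differential entropy of $\bm y$ given $\Omega$ increases with the noise variance, and $\bm y$ is Gaussian given $(T,\Omega)$. Therefore
\[
H(s_1)-H(s_0)\le\frac1N\,\E\log\frac{\det\bm\Sigma_{s_1}}{\det\bm\Sigma_{s_0}}
=\int_{s_0}^{s_1}\frac1N\,\E\,\tr\,\bm\Sigma_s^{-1}\,ds\le\sqrt{s_1}+o(1),
\]
by \eqref{eq:farrell} and dominated convergence. Since $H$ is nondecreasing, $\liminf_NH(s)\ge\sqrt{s_1}$ for every $s>0$.

Suppose an estimator has MSE $m$. Declare $i\in T$ when $|\hat x_i|^2>b$. An error requires $0<|x_i|^2\le4b$ or $|\hat x_i-x_i|^2>b$. The average error probability is thus at most $4b+m/b$, which is $4\sqrt m$ for $b=\sqrt m/2$. Fano's inequality now bounds $m$ below in terms of $s_1$ alone.

For the last claim, enlarge $\Omega$ to law $\Pp_p$ with $\delta<p<\lambda$ instead. For a support with law $\Pp_p$, we have $|\Omega|-\mathrm{rank}\,\bm A_T\le\tr(s\bm\Sigma_s^{-1})$ for every $s$. By \eqref{eq:farrell}, the left side has mean $o(N)$. Then \eqref{eq:facts} and \eqref{eq:area} give $(\lambda-p)\E\,\Gamma(\Omega)\le\E\int_p^\lambda(1-g)\to0$.
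\end{IEEEproof}

\subsection{Proposed Staircase Selection}
Fix integers $2\le r\le L$, let $B\sim\Bin(L,\lambda)$, and take $N=Ln$. We select the rows
\begin{equation}\label{eq:stair}
\Omega=\{c+Lm:\ 0\le c<r,\ 0\le m<m_c\},\qquad m_c=\min\big\{n,\lceil n\Pp(B>c)+n^{2/3}\rceil\big\}.
\end{equation}
For $0\le t<n$, call $\{t+nl:0\le l<L\}$ \emph{block} $t$. With $\omega_k=e^{-2\pi\sqrt{-1}/k}$, every vector $\bm v$ satisfies
\begin{equation}\label{eq:fft}
(\bm{Fv})_{c+Lm}=\frac1{\sqrt n}\sum_{t=0}^{n-1}\omega_n^{mt}\,\omega_N^{ct}\,\tilde v_t(c),\qquad
\tilde v_t(c)=\frac1{\sqrt L}\sum_{l=0}^{L-1}\omega_L^{cl}\,v_{t+nl}.
\end{equation}
The design gives up on blocks with $r$ or more nonzero entries. The signal decides which blocks these are, so no coordinate has to be singled out in advance. Define
\[
e(L,r)=\frac{\E(B-r)_+}{L},\qquad f(L,r)=\frac{\E[B\,\mathbf 1\{B\ge r\}]}{\lambda L}.
\]

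\begin{proposition}\label{prop:stair}
As $n\to\infty$, the rows \eqref{eq:stair} satisfy $|\Omega|/N\to\lambda-e(L,r)$ and $\Gamma(\Omega)\ge1-f(L,r)-o(1)$.
\end{proposition}
\begin{IEEEproof}
The ratio converges to $L^{-1}\sum_{c<r}\Pp(B>c)=L^{-1}\E\min(B,r)$, as claimed.

By Chebyshev's inequality, the following holds with probability tending to one: for every $j$ and every $c<r$, at most $m_c$ blocks contain more than $c$ elements of $T\cup\{j\}$. Assume this, and let $\bm v$ be supported on $T\cup\{j\}$ with $\bm{Av}=\bm0$.

We show by induction on $c<r$ that $\tilde v_t(c)=0$ for all $t$. Consider a block with at most $c$ elements of $T\cup\{j\}$. Its coefficients $0,\dots,c-1$ vanish, so $\bm v$ is zero there by the Vandermonde determinant. At most $m_c$ blocks remain. By \eqref{eq:fft}, the rows $c+Lm$ with $m<m_c$ give a Vandermonde system for their coefficients $\tilde v_t(c)$, so these vanish too.

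It follows that $\bm v$ is zero on every block with at most $r-1$ elements of $T$. An index $i\in T$ in such a block therefore has $T\setminus\{i\}\notin\U_i$, and Lemma~\ref{lem} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{thm}(a)]
Let $L\to\infty$ with $r/L\to\rho\in(\lambda,1)$. Put $\pi_k=\Pp(B=k)$ and $\theta=\frac{\lambda(1-\rho)}{\rho(1-\lambda)}<1$. For fixed $k\ge0$ we have $\pi_{r+k}/\pi_r\to\theta^k$, and this ratio is at most $(\pi_{r+1}/\pi_r)^k$. Dominated convergence and Stirling's formula give
\[
e\sim\frac{\pi_r\,\theta}{L(1-\theta)^2},\qquad f\sim\frac{\pi_r\,\rho}{\lambda(1-\theta)},\qquad\log\frac1e\sim L\,d(\rho\|\lambda),
\]
where $e=e(L,r)$ and $f=f(L,r)$. Hence $f\sim C(\lambda,\rho)\,e\log(1/e)$.

It remains to place $e$ just above a given $\epsilon$. The ratio $\log\frac\rho\lambda\big/\log\frac{1-\lambda}{1-\rho}$ is analytic and nonconstant in $\rho$. We may thus take $\rho$ arbitrarily close to a minimizer in \eqref{eq:C} with this ratio irrational. Consecutive values of $e(L,\lfloor\rho L\rfloor)$ have bounded ratios, so some $L$ puts $e/\epsilon$ in a fixed compact subset of $(0,\infty)$. For fixed integers $i,j$, replacing $(L,r)$ by $(L+i+j,r+i)$ multiplies $e$ by
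\[
\Big(\frac\lambda\rho\Big)^i\Big(\frac{1-\lambda}{1-\rho}\Big)^j\big(1+o(1)\big).
\]
These factors are dense in $(0,\infty)$. For any $\gamma>0$, finitely many pairs $(i,j)$ therefore suffice to obtain $\epsilon<e<(1+\gamma)\epsilon$ for all small $\epsilon$. Now apply Proposition~\ref{prop:stair}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(c)]
Even when $T$ is revealed, the component of $\bm x_T$ in the kernel of $\bm A_T$ is independent of $\bm y$. Its mean energy is at least $(\lambda N-|\Omega|)/\lambda$. This gives the lower bound.

For the upper bound, take any rows $\Omega_0$ of length $N_0$ with $|\Omega_0|\le\delta N_0$. Run the erasure decoder and replace erasures by zero. By Lemma~\ref{lem}, the set of erased nonzero entries depends only on $T$, so the noiseless MSE is $1-\Gamma(\Omega_0)$. Approximating this estimator in mean square by a bounded continuous function shows that the minimum MSE is at most $1-\Gamma(\Omega_0)+o(1)$ as $\sigma\downarrow0$.

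For any multiple $N$ of $N_0$, select all rows $k$ with $k\bmod N_0\in\Omega_0$. By \eqref{eq:fft} with $L=N_0$, a unitary transformation of $\bm y$ splits this system into independent copies of the system of length $N_0$. Its minimum MSE is therefore the same for all such $N$.
\end{IEEEproof}

\section{Limits for All Row Selections}\label{sec:converse}
\subsection{An Isoperimetric Inequality}
By \eqref{eq:facts} and \eqref{eq:area}, saving measurements requires $\U_0$ to have a large interior over a long range of $p$. The next result shows that a small family with a large interior must grow quickly.

\begin{proposition}\label{prop:iso}
Let $0<p<1$, $0<\kappa<C(p)$, and $K=\kappa^2/\big(4(1-\kappa/C(p))\big)$. Let $\U$ be an increasing family on a finite ground set. Put $u=\Pp_p(\U)$ and $w=\Pp_p(\U^\circ)$, and let $u'$ be the derivative of $\Pp_p(\U)$ at $p$. Then
\begin{equation}\label{eq:iso}
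u'\ge\Psi(u,w):=\kappa\,w\log\frac1u+K\frac{w^2}u-Ku,
\end{equation}
where $\Psi(0,0)=0$.
\end{proposition}
\begin{IEEEproof}
We use induction on the size of the ground set. If it is empty, then $u=w\in\{0,1\}$ and both sides vanish.

Otherwise, let $\mathcal V_0\subset\mathcal V_1$ be the sections of $\U$ in which the last element is absent and present. Let $u_0\le u_1$ be their probabilities. Then
\[
u=pu_1+(1-p)u_0,\qquad u'=u_1-u_0+pu_1'+(1-p)u_0'.
\]
The corresponding sections of $\U^\circ$ are $\mathcal V_0^\circ$ and $\mathcal V_1^\circ\cap\mathcal V_0$. Put
\[
w_0=\Pp_p(\mathcal V_0^\circ),\qquad w_1=\min\{\Pp_p(\mathcal V_1^\circ),u_0\},
\]
so that $w\le pw_1+(1-p)w_0$. The function $\Psi$ is nondecreasing in its second argument. By the induction hypothesis, it suffices to show
\begin{equation}\label{eq:two}
u_1-u_0+p\Psi(u_1,w_1)+(1-p)\Psi(u_0,w_0)\ge\Psi\big(u,pw_1+(1-p)w_0\big).
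\end{equation}
If $u_0=0$, then $w_0=w_1=0$ and \eqref{eq:two} is immediate. Otherwise define
\[
\rho=\frac{pu_1}u\in[p,1),\qquad t_k=\frac{w_k}{u_k},\qquad
\Delta=\frac{u_1-u_0}u=\frac{\rho-p}{p(1-p)},\qquad\ell=\log\frac{1-p}{1-\rho}.
\]
After division by $u$, inequality \eqref{eq:two} becomes
\begin{equation}\label{eq:two2}
\Delta+K\rho(1-\rho)(t_1-t_0)^2\ge\kappa\,t_1\,d(\rho\|p)+\kappa(t_1-t_0)(1-\rho)\ell .
\end{equation}
Since $w_1\le u_0$, we have $t_1\le\frac{p(1-\rho)}{\rho(1-p)}$. By \eqref{eq:C}, the first term on the right of \eqref{eq:two2} is then at most $\kappa\Delta/C(p)$. Completing the square shows that the second term is at most
\[
K\rho(1-\rho)(t_1-t_0)^2+\frac{\kappa^2(1-\rho)\ell^2}{4K\rho}.
\]
Finally, $\ell^2\le e^\ell-1$ for $\ell\ge0$, so $(1-\rho)\ell^2/\rho\le(\rho-p)/\rho\le\Delta$. Our choice of $K$ gives $\kappa/C(p)+\kappa^2/(4K)=1$, and \eqref{eq:two2} follows.
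\end{IEEEproof}

\subsection{Near the Threshold}
We need one classical fact \cite[Thm.~2.38]{Grimmett}. The probability $u(p)$ of an increasing family on a finite set satisfies $u(p^\gamma)\le u(p)^\gamma$ for $\gamma\ge1$. Consequently,
\begin{equation}\label{eq:classical}
u(\lambda)=\lambda^\nu\quad\Longrightarrow\quad u(p)\le p^\nu\ \text{ for }p\le\lambda .
\end{equation}

\begin{IEEEproof}[Proof of the converse in Theorem~\ref{thm}(a)]
Let $|\Omega|\le(\lambda-\epsilon)N$, and put $\bar u=u(\lambda)=1-\Gamma(\Omega)$. By \eqref{eq:area},
\begin{equation}\label{eq:eps}
\epsilon\le\int_0^\lambda g(p)\,dp .
\end{equation}
In particular $\bar u>0$. We may assume $\bar u\le\sqrt\epsilon$, since otherwise the claim holds. Then $\bar u=\lambda^\nu$, where $\nu\to\infty$ as $\epsilon\to0$, uniformly in $N$ and $\Omega$.

Fix $\kappa<C(\lambda)$. Choose $\lambda'\in(0,\lambda)$ such that $C(p)>\kappa$ on $[\lambda',\lambda]$, and let $\bar K$ be the largest value of $K$ on this interval. There, \eqref{eq:facts} and \eqref{eq:iso} give
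\[
\kappa\,g(p)\log(1/\bar u)\le u'(p)+\bar Ku(p).
\]
On $[0,\lambda']$ we use $g\le u$. Integrating and applying \eqref{eq:classical}, we obtain
\[
\epsilon\le\bar u\Big(\frac{\lambda'}\lambda\Big)^\nu+\frac{\bar u\,(1+\bar K/\nu)}{\kappa\log(1/\bar u)}
=\frac{(1+o(1))\,\bar u}{\kappa\log(1/\bar u)} .
\]
The function $v/\log(1/v)$ is increasing on $(0,1)$, so $\bar u\ge(\kappa-o(1))\epsilon\log(1/\epsilon)$. Now let $\kappa\uparrow C(\lambda)$.
\end{IEEEproof}

The logarithmic factor remains if the decoder is allowed to guess, even with $T$ known. When $0\in T$ and $T\setminus\{0\}\in\mathcal G$, the posterior of $x_0$ is continuous, so a guess is almost surely wrong. Applying \eqref{eq:classical} to $g$ in \eqref{eq:eps} shows that this happens for a fraction at least $(1-o(1))\epsilon\log(1/\epsilon)/(\lambda\log(1/\lambda))$ of the nonzero entries. Proposition~\ref{prop:iso} is needed for the sharp constant under erasure decoding.

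\subsection{Far Below the Threshold}
Here we use a sequential coupling controlled by relative entropy, an idea that goes back to Marton \cite{Marton}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(b)]
For the lower bound, take $N=\lceil2/\delta\rceil$ and $\Omega=\{0,1\}$. Any two columns are independent, so $\emptyset\notin\U_0$ and $\Gamma(\Omega)\ge(1-\lambda)^{N-1}$.

For the upper bound, let $|\Omega|\le\delta N$ and $\Gamma=\Gamma(\Omega)>0$. Let $X\subset\{1,\dots,N-1\}$ have the law $\Pp_\lambda$ conditioned on $X\notin\U_0$. Denote by $\xi_j$ the conditional probability of $j\in X$ given $X\cap\{1,\dots,j-1\}$. The chain rule for relative entropy gives $\sum_j\E\,d(\xi_j\|\lambda)=\log(1/\Gamma)$. The random set $J=\{j:\xi_j<p_0\}$ therefore satisfies
\begin{equation}\label{eq:J}
d(p_0\|\lambda)\,\E|J|\le\log(1/\Gamma).
\end{equation}

Take independent uniform variables $V_j,V_j'$ on $[0,1]$. Generate $X$ in order, including $j$ when $V_j\le\xi_j$. For $p\le p_0$, define a set $R$ as follows. An index $j\notin J$ is included when $V_j\le p$, and an index $j\in J$ is included when $V_j'\le p$. Whether $j\in J$ depends only on $V_1,\dots,V_{j-1}$, so $R$ has law $\Pp_p$. Moreover, $R\setminus J\subset X$, and $|R\cap J|\sim\Bin(|J|,p)$ given $J$.

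If $|R\cap J|\le1$, deleting at most one element of $R$ gives a subset of $X$, which lies outside $\U_0$. In that case $R\notin\mathcal G$, by \eqref{eq:facts}. Now \eqref{eq:area} gives
\[
\delta\ge\E\,\phi(|J|),\qquad\phi(b)=\int_0^{p_0}\Pp\big(\Bin(b,p)\le1\big)\,dp=\frac{\E\min\{\Bin(b+1,p_0),2\}}{b+1}.
\]
The last equality follows by differentiating in $p_0$. With $Y\sim\Bin(b,p_0)$, size biasing and Jensen's inequality give
\[
\phi(b)=p_0\,\E\frac{\min\{Y+1,2\}}{Y+1}\ge\E\frac{2p_0}{Y+2}\ge\frac2{b+2/p_0}.
\]
A second use of Jensen's inequality yields $\E|J|\ge2/\delta-2/p_0$. Together with \eqref{eq:J}, this proves \eqref{eq:deep}. The choice $p_0=\sqrt\delta$ gives the limit.
\end{IEEEproof}

The exponential loss relative to unrestricted matrices is not confined to exact recovery. For very sparse signals, it also appears in the MSE.

\begin{proposition}\label{prop:mse}
Fix $\beta\in(0,1)$ and let $\delta=\beta\lambda$. Then
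\[
e^{-2/\beta}\le\liminf_{\lambda\to0}\big(1-D(\delta)\big)\le\limsup_{\lambda\to0}\big(1-D(\delta)\big)\le e^{-\lfloor1/(e\beta)\rfloor}.
\]
\end{proposition}
\begin{IEEEproof}
The first inequality follows from parts (b) and (c) of Theorem~\ref{thm}. For the last, put $k=\lfloor1/(e\beta)\rfloor$; we may assume $k\ge1$. Fix $Q>0$, and take any $N$, any $|\Omega|\le\delta N$ and any $\sigma>0$.

Let $q$ be as in \eqref{eq:q}, and let the support have law $\Pp_p$. The matrix inversion lemma and shift invariance give
\[
Np\,\E_p\frac q{1+q}=\E_p\,\tr\big(\bm A_T^\HH\bm\Sigma_s^{-1}\bm A_T\big)\le\delta N .
\]
Hence $\Pp_p(q>Q)\le(1+1/Q)\delta/p$. The event $\{q>Q\}$ is decreasing in $T$, and a union of $k$ independent sets with law $\Pp_{\lambda/k}$ has density at most $\lambda$. Therefore
\[
\Pp_\lambda(q>Q)\le\Pp_{\lambda/k}(q>Q)^k\le(1+1/Q)^ke^{-k}.
\]

One minus the minimum MSE is at most $\E|\E[x_0|\bm y,T\setminus\{0\}]|^2$. Given $q$, this quantity is at most one. By the scalar formulas of Section~\ref{sec:random}, it equals $(1-a)\E[W\pi(W/a)]$, where $W$ is exponential with mean one. For $q\le Q$, inequality \eqref{eq:pi} bounds it by
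\[
\E\Big[W\min\Big\{1,\frac{\lambda\,e^{(1+Q)W}}{1-\lambda}\Big\}\Big],
\]
which tends to zero with $\lambda$. Let $\lambda\to0$ and then $Q\to\infty$.
\end{IEEEproof}

\section{Numerical Examples}
Table~\ref{tab} evaluates Proposition~\ref{prop:stair} at $\lambda=0.4$, the sparsity used in \cite{MYP}. The entries come from the formulas, not from simulation. Short blocks already recover most nonzero entries at ratios where random rows recover a vanishing fraction.

\begin{table}[ht]
\centering
\caption{Limiting fraction of nonzero entries recovered with certainty ($\lambda=0.4$, $\sigma=0$)}\label{tab}
\begin{tabular}{c|c|c|c|c}
$(L,r)$ & $\delta$ & Random DFT rows & Staircase rows (at least) & Unrestricted matrix\\\hline
$(5,2)$ & 0.3171 & 0 & 0.129 & 0.793\\
$(5,3)$ & 0.3805 & 0 & 0.475 & 0.951\\
$(5,4)$ & 0.3980 & 0 & 0.820 & 0.995\\
$(8,6)$ & 0.3989 & 0 & 0.903 & 0.997
\end{tabular}
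\end{table}

At this sparsity, $C(\lambda)\approx22.8$, attained near $\rho=0.63$. The classical inequality \eqref{eq:classical} alone gives the constant $2.73$. At $\delta=0.04$, an unrestricted matrix can recover $10\%$ of the nonzero entries. By \eqref{eq:deep} with $p_0=0.1$, no set of DFT rows of any length recovers more than $0.12\%$ with certainty.

\section{Conclusion and Discussions}
Just below the threshold, the replica value matched by the turbo state evolution is a limit of random selection and not of DFT sensing. By Proposition~\ref{prop:random} and Theorem~\ref{thm}, designed rows reduce the high-SNR MSE by a factor of order at least $1/(\epsilon\log(1/\epsilon))$. Shift invariance still has a cost, and Theorem~\ref{thm} determines it at both ends of the range for recovery with certainty. The converses in parts (a) and (b) use only this symmetry, so they also cover weighted rows, multidimensional DFTs and Walsh--Hadamard matrices.

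Two limitations remain. First, our bounds on $D(\lambda-\epsilon)$ differ by a factor $\log(1/\epsilon)$, and those in Proposition~\ref{prop:mse} differ in the constant of the exponent. We do not know which side is tight. Second, the noise level needed by the construction is not quantified. Its Vandermonde systems can be badly conditioned, and its decoder searches exhaustively within subsystems whose size grows as $\epsilon\to0$. Whether a turbo-type receiver can obtain a similar gain at moderate SNR is open.

\end{document}
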